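# The Optimal Error and Convergence Rate for Solving the TAP Equations of Restricted Boltzmann Machines with Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the TAP equations of a restricted Boltzmann machine with bi-rotation invariant couplings can be solved by algorithms that learn the singular vectors through $o(N)$ adaptive matrix–vector products and are otherwise unrestricted. We assume the replica-symmetric order parameter equations and take the large system limit first. When the rate $\mu_\gamma$ of the algorithm of Çakmak and Opper is below one, we compute the least mean squared error for every finite schedule of layer updates. Their algorithm has exactly twice the least error for its number of rounds, so $\mu_\gamma$ is the optimal rate per round. When $\mu_\gamma>1$, no such algorithm finds an approximate solution with the replica-symmetric distribution of fields. If $\mu_\gamma<1$ and the two layers are paid for separately, the optimal rate is strictly better than $\mu_\gamma$. For Gaussian couplings with a suitable aspect ratio, it is attained by updating the layers in the order of the Fibonacci word, and by no periodic schedule.

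## 1 Introduction

Message passing has become a standard way to solve the Thouless–Anderson–Palmer (TAP) equations of densely connected probabilistic models. For Gaussian and rotation invariant couplings, its dynamics can be described exactly in the large system limit [2–5]. Çakmak and Opper [1] developed such an algorithm for the restricted Boltzmann machine (RBM) with bi-rotation invariant couplings. Its squared error decays at a rate $\mu_\gamma$, the largest eigenvalue of a $2\times2$ matrix that couples the visible and hidden layers. Their analysis leaves open whether another algorithm could be faster, or could succeed when $\mu_\gamma>1$.

Optimality of message passing is known for estimating a planted signal, among iterations built from entrywise nonlinearities. This was proved for Gaussian matrices in [7, 8] and for rotation invariant spiked matrices in [9], which is the closest earlier result. Rectangular spiked matrices are studied in [10]. Lower bounds against arbitrary adaptive matrix–vector algorithms are known for eigenvector problems and linear systems [11, 12]. Random sequential updates were analyzed in [13], where they leave the stability threshold unchanged.

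In this paper we prove an exact lower bound for the TAP equations of the RBM. There is no planted signal: the target is a nonlinear function of the couplings. The algorithm may use unlimited computation, arbitrary nonseparable nonlinearities and $o(N)$ products. The main step is a rigidity property of replica-symmetric TAP solutions. Whatever algorithm computes them, the cavity fields lie in the span of the fresh answers to one kind of product, and their nonlinear transforms lie in the span of the fresh inputs to the other kind. This limits the progress of every round.

The bound is attained, so the best rate per unit of work reduces to a problem about products of two $2\times2$ matrices. Its solution is a Sturmian word when the diagonal coefficients are positive. Such words are known to maximize the growth of certain matrix products [14–17] and to minimize length on hyperbolic tori [18], and our treatment of this last step adapts ideas from those works.

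The paper is organized as follows. Section 2 recalls the model, and Section 3 defines the class of algorithms. Sections 4 and 5 give the optimal error and the optimal rate. Section 6 treats specific ensembles, and Section 7 concludes. The derivations are in the Appendix.

## 2 Restricted Boltzmann machines with bi-rotation invariant couplings

The spins $s_k\in\{\pm1\}^{N_k}$, $k=1,2$, have the distribution
$$p(s_1,s_2)\propto\exp(s_1^\top Ws_2+h_1\mathbf 1^\top s_1+h_2\mathbf 1^\top s_2),\qquad W=O_1\Sigma O_2^\top ,$$
where $h_k\neq0$ and $O_1,O_2$ are independent Haar orthogonal matrices. The rectangular diagonal matrix $\Sigma$ is deterministic; if it is random, we condition on it.

We let $N=N_1+N_2\to\infty$ with $N_2/N_1\to\alpha\in(0,\infty)$, and set $\nu_k=\lim N_k/N$. The spectral distributions of $WW^\top$ and $W^\top W$ converge to laws $\mathrm P_1,\mathrm P_2\ne\delta_0$. Inner products $\langle x,y\rangle$ of vectors in $\mathbb R^{N_k}$ or $\mathbb R^N$ are divided by the dimension, and $|x|^2=\langle x,x\rangle$. The variable $u$ is standard Gaussian.

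### 2.1 TAP equations

In the form given in [1], the equations for the fields $\gamma=(\gamma_1,\gamma_2)$ and the magnetizations are
$$\gamma=Af(\gamma),\qquad m_k=\tanh(h_k+\gamma_k), \tag{1}$$
where
$$f_k(x)=\frac{\tanh(h_k+x)}{\chi_k}-x,\qquad A=\begin{pmatrix}\psi_1I&-\chi_2W\\-\chi_1W^\top&\psi_2I\end{pmatrix}^{-1}-I .$$
Put $a_{kl}=\lim N_k^{-1}\operatorname{tr}A_{kl}A_{kl}^\top$. For a Lipschitz function $\varphi$ on layer $k$, let $K_\varphi(p)=\mathbb E[\varphi(Z)\varphi(Z')]$, where $Z,Z'$ are centered jointly Gaussian with variances $\hat q_k$ and covariance $p$. Write $g_k=K_{f_k}$ and $\tau_k=K_{\tanh(h_k+\cdot)}$, and define
$$\Phi_k(p_1,p_2)=a_{k1}g_1(p_1)+a_{k2}g_2(p_2).$$

**Standing assumption.** The constants $\chi_k,\psi_k,\hat q_k>0$ satisfy $\lambda:=\psi_1\psi_2/(\chi_1\chi_2)>\limsup\|W\|^2$ and
$$\psi_k=\int\frac{\lambda\,d\mathrm P_k(\sigma)}{\lambda-\sigma},\qquad \chi_k=\mathbb E\tanh'(h_k+\sqrt{\hat q_k}\,u),\qquad \hat q=\Phi(\hat q). \tag{2}$$
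These are the replica-symmetric equations of [1, Section 7], with the resolvent evaluated to the right of the spectrum.

### 2.2 The reference iteration

The algorithm of [1] is
$$\gamma(t)=Af(\gamma(t-1)),\qquad \gamma_k(0)\sim\mathcal N(0,\hat q_kI)\ \text{independent of }O_1,O_2. \tag{3}$$
Its rate is the spectral radius $\mu_\gamma=\rho(B)$ of the matrix $B=\Phi'(\hat q)$, which has entries $b_{kl}=a_{kl}g_l'(\hat q_l)$.

For $\mu_\gamma<1$, *the TAP solution* $\gamma^\star$ means any random vector such that
$$\lim_{s\to\infty}\limsup_{N\to\infty}\mathbb P(|\gamma^\star-\gamma(s)|>\epsilon)=0\qquad\text{for all }\epsilon>0 .$$
We set $m^\star=\tanh(h+\gamma^\star)$. Such a vector exists and is unique up to $o(1)$. If also $\limsup\|W\|<1$, it can be taken to be the unique exact solution of (1); see Appendix C.1.

## 3 Query algorithms for the TAP equations

A *query algorithm* knows $\Sigma$ and all scalar parameters. It has a random seed that is independent of $O_1,O_2$ and includes $\gamma(0)$. It learns about $O_1,O_2$ through at most $n=o(N)$ products, each either *forward*, $x\mapsto O_kx$, or *backward*, $x\mapsto O_k^\top x$. Its choices and outputs are arbitrary measurable functions of what it has seen.

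The algorithm groups its forward products into *rounds*. A round is a run of forward products with no backward product in between. Its *type* $S\subseteq\{1,2\}$ is the set of layers involved. The list $w$ of types is the *schedule*, which may be chosen adaptively. Backward products are free, apart from the bound $n$.

One round of type $\{1,2\}$ can apply $A$, or any spectral function of the couplings, to $o(N)$ vectors. A round of type $\{k\}$ can return block $k$ of those results. Thus the class contains (3), iterations with damping or memory, Krylov methods, and block Gibbs sampling with $o(N)$ parallel chains.

To a schedule $w$ we associate a point $p^w\in[0,\hat q_1]\times[0,\hat q_2]$ and an algorithm. Start from $p=0$ and $\bar\gamma=0$. In a round of type $S$, compute
$$\bar x_l=\mathbb E_uf_l\big(\bar\gamma_l+\sqrt{\hat q_l-p_l}\,u\big)\quad(l=1,2),$$
and then update simultaneously
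$$\bar\gamma_k\leftarrow(A\bar x)_k,\qquad p_k\leftarrow\Phi_k(p)\qquad(k\in S). \tag{4}$$
The final value of $p$ is $p^w$. The outputs are $\hat\gamma=\bar\gamma$ and $\hat m_k=\mathbb E_u\tanh(h_k+\bar\gamma_k+\sqrt{\hat q_k-p_k}\,u)$. The use of conditional means is borrowed from Bayes-optimal message passing [3, 7].

## 4 The optimal error

Define
$$e^\gamma_k(w)=\hat q_k-p_k^w,\qquad e_k^m(w)=\tau_k(\hat q_k)-\tau_k(p_k^w).$$

**Theorem 1.** *Let $\mu_\gamma<1$.*

*(a) Consider any query algorithm with a bounded number of rounds, outputs $\hat\gamma,\hat m$ and realized schedule $w$. For every $\epsilon>0$, with probability tending to one,*
$$|\hat\gamma_k-\gamma_k^\star|^2\ge e_k^\gamma(w)-\epsilon,\qquad|\hat m_k-m_k^\star|^2\ge e_k^m(w)-\epsilon\qquad(k=1,2).$$

*(b) For every fixed $w$, the squared errors of (4) converge in probability to $e_k^\gamma(w)$ and $e_k^m(w)$.*

*(c) Among schedules with $t$ rounds, these errors are least when every round has type $\{1,2\}$. The squared errors of $\gamma_k(t)$ and $\tanh(h_k+\gamma_k(t))$ from (3) converge to exactly twice those least values.*

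Hence memory, adaptivity and parallel products together improve on (3) by exactly a factor of two in squared error, at every fixed number of rounds.

To treat the unstable region, call $\gamma$ a *$\delta$-solution* if $|\gamma-Af(\gamma)|\le\delta$ and the empirical law of each $\gamma_k$ is within $\delta$ of $\mathcal N(0,\hat q_k)$ in the Wasserstein distance $W_2$. For $\mu_\gamma<1$, the iteration (3) finds $\delta$-solutions for every $\delta>0$.

**Theorem 2.** *If $\mu_\gamma>1$, there is $\delta>0$ such that every query algorithm, with any number of rounds, outputs a $\delta$-solution with probability tending to zero.*

The theorem makes no assertion about whether such solutions exist.

## 5 Optimal convergence rates

We now charge $c_k>0$ for every round involving layer $k$, where $c_1+c_2=1$. A step of (3) costs one. The natural prices $c_k=\nu_k$ count the rows of $A$ that are used. Let $c(w)$ be the total cost, and put
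$$e(w)=\sum_k\nu_ke_k^m(w),\qquad E(T)=\min_{c(w)\le T}e(w).$$
By Theorem 1, $E(T)$ is the least limiting squared error of any query algorithm with budget $T$.

A schedule of single-layer rounds is a word $w=w_1\cdots w_j$ in the letters $1,2$. Define
$$M_1=\begin{pmatrix}b_{11}&b_{12}\\0&1\end{pmatrix},\qquad M_2=\begin{pmatrix}1&0\\b_{21}&b_{22}\end{pmatrix},\qquad M_w=M_{w_j}\cdots M_{w_1}.$$
The *rate* of an infinite schedule is $\limsup e(w)^{1/c(w)}$ along its prefixes. The *mechanical schedule* of frequency $\theta$ updates layer 2 at step $j$ if $\lfloor j\theta\rfloor>\lfloor(j-1)\theta\rfloor$, and layer 1 otherwise.

**Theorem 3.** *Let $\mu_\gamma<1$.*

*(a) The optimal rate per round is $\mu_\gamma$. The optimal rate per unit cost is*
$$\lim_{T\to\infty}E(T)^{1/T}=\mu_*:=\inf_{w\neq\emptyset}\rho(M_w)^{1/c(w)},\qquad\text{and}\qquad \mu_\gamma^{1/\min(c_1,c_2)}\le\mu_*<\mu_\gamma .$$

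*(b) Suppose $a_{11}a_{22}>0$. Then there is a unique $\theta_*\in(0,1)$ whose mechanical schedule has rate $\mu_*$. Every infinite word of rate $\mu_*$ contains the letter 2 with limiting frequency $\theta_*$. If $\theta_*$ is irrational, no eventually periodic schedule has rate $\mu_*$.*

*(c) Under the same condition, $\theta_*$ is continuous in $B$ and the prices. For fixed $B$, every $\theta\in(0,1)$ is optimal for some prices, and every rational $\theta$ is optimal for a nondegenerate interval of prices.*

With equal prices, the convergence exponent therefore improves by a factor of at most two. This factor is attained for square orthogonal couplings, where $b_{11}=b_{22}=0$ and $\rho(M_2M_1)=\mu_\gamma^2$.

## 6 Results for specific ensembles

We use the natural prices $c_k=\nu_k$. The Gaussian ensemble has independent entries $W_{ij}\sim\mathcal N(0,\beta/N_1)$.

**Theorem 4.**

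*(a) In the Gaussian ensemble, fix $0<\beta<1$ and $h_1=h_2\ne0$. For every $\theta\in[1/2,2/3)$ there is $\alpha\in(0,1]$ with $\mu_\gamma<1$ and $\theta_*=\theta$.*

*(b) There are ensembles with $\alpha\to0$ for which $\mu_\gamma$ stays in a compact subset of $(0,1)$ while $\mu_*\to0$.*

*(c) There are Gaussian ensembles with $b_{11},b_{22}<1$ and $\mu_\gamma>1$.*

For $\theta=(\sqrt5-1)/2$, part (a) gives the optimal schedule $1,2,1,2,2,1,2,1,2,2,\dots$, which after its first letter is the Fibonacci word. By Theorem 1, every periodic schedule has a strictly worse rate, whatever is computed between its updates.

Part (b) shows that the gain in the exponent is unbounded for narrow hidden layers.

The static TAP stability condition of [1] is shown there to be equivalent to $b_{11},b_{22}<1$. By part (c) it is strictly weaker than $\mu_\gamma<1$. By Theorem 2, it does not suffice for any query algorithm to find replica-symmetric solutions.

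## 7 Summary and Outlook

Within the query model, the algorithm of [1] has the optimal rate per round and the optimal stability threshold. Its error can be halved, and its rate per unit cost can be improved by scheduling the layers, exactly as far as Theorem 3 states.

Our target is the TAP solution. The bounds transfer to the Gibbs magnetizations whenever these agree with $m^\star$ up to $o(1)$. That agreement is known at high temperature for symmetric rotation invariant couplings [6], and we do not prove it for the RBM. We also charge for whole layers. The optimal rate when single rows can be bought separately is not determined here.

## Appendix A Useful expressions

Let $\zeta(\sigma)=\lambda/(\lambda-\sigma)$, $W_1=W$ and $W_2=W^\top$. Block inversion gives, for $l\neq k$,
$$A_{kk}=\frac{\zeta(W_kW_k^\top)}{\psi_k}-I,\qquad A_{kl}=\frac{\chi_l}{\psi_1\psi_2}\zeta(W_kW_k^\top)W_k .$$
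Thus $\|A\|$ is bounded, and $\operatorname{tr}A_{kk}=o(N)$ by (2). Using $\sigma\zeta^2=\lambda(\zeta^2-\zeta)$, we obtain
$$a_{kk}=\frac{\operatorname{Var}_{\mathrm P_k}\zeta}{\psi_k^2},\qquad a_{kl}=\frac{\chi_l}{\chi_k}\,\frac{\operatorname{Var}_{\mathrm P_k}\zeta+\psi_k(\psi_k-1)}{\psi_1\psi_2}. \tag{5}$$
Since $\psi_k>1$ and $g_k'(\hat q_k)=\mathbb Ef_k'(\sqrt{\hat q_k}u)^2>0$, it follows that
$$b_{12},b_{21}>0,\qquad\det B<0. \tag{6}$$
Let $\omega>0$ be a Perron vector, $B\omega=\mu_\gamma\omega$. Inequalities between vectors or matrices are entrywise.

With $D=\operatorname{diag}(\chi_1I,\chi_2I)$, the matrix
$$Q:=D(A+I)=\begin{pmatrix}(\psi_1/\chi_1)I&-W\\-W^\top&(\psi_2/\chi_2)I\end{pmatrix}^{-1}$$
is symmetric. By the standing assumption, its spectrum lies in a fixed compact subset of $(0,\infty)$ for large $N$.

The Hermite expansion shows that $K_\varphi$ is nonnegative, nondecreasing and convex on $[0,\hat q_k]$, with $K_\varphi'=K_{\varphi'}$. In particular $\chi_k^2\le\tau_k'\le1$. Also, $\Phi$ is a monotone Lipschitz map of $[0,\hat q]$ into itself, and
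$$\hat q-\Phi(p)\le B(\hat q-p). \tag{7}$$
Along any schedule, an update $p\to p'$ satisfies, by induction from $p=0$,
$$p\le p'\le\Phi(p)\le\Phi(p'). \tag{8}$$

## Appendix B Gaussian representation of adaptive products

We use Haar conditioning as in [3, 4]. Fix a query algorithm and pad it with idle steps to length $n$. Let $\mathcal U_k(t)$ be the span of the inputs to $O_k^\top$ and the outputs of $O_k$ in the first $t$ products. Write $P_t$ for the orthogonal projection onto this space in either layer.

The action of $O_k$ between $O_k^\top\mathcal U_k(t)$ and $\mathcal U_k(t)$ is known. We may therefore replace each input by its normalized component orthogonal to the known space, treating the step as idle if this component vanishes. Every other step produces a pair of unit vectors $e_t=O_k\tilde e_t$.

Let $\mathcal Z_k$ be the span of the $e_t$ from forward products in layer $k$, and $\mathcal Y_k$ the span of those from backward products. Then
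$$\mathcal U_k(n)=\mathcal Z_k\oplus\mathcal Y_k$$
is an orthogonal sum. We omit the index $k$ for direct sums over both layers.

**Lemma 1.** *Fix a Lipschitz function $\varphi$. The following hold with errors $o(1)$ in probability, uniformly over $t\le n$ and over $z,z'\in\mathcal Z_k$ and $y,y'\in\mathcal Y$ in any fixed ball.*

1. *The empirical law of $(z,z')$ is within $o(1)$ in $W_2$ of the centered Gaussian law with the same second moments.*
2. *We have*
$$\langle y_k,(Ay')_k\rangle=o(1),\qquad\langle y,Qy\rangle=\sum_l\nu_l\chi_l|y_l|^2+o(1),$$
$$\langle(Ay)_k,(Ay')_k\rangle=\sum_la_{kl}\langle y_l,y_l'\rangle+o(1).$$
3. *If $|z|^2=\hat q_k$, then $|P_t\varphi(z)|^2\le K_\varphi(|P_tz|^2)+o(1)$.*
4. $|P_t(Ay)_k|^2\le\sum_la_{kl}|P_ty_l|^2+o(1)$.

*Proof.* Given the past, each new output is uniform on the unit sphere orthogonal to the known space. We can therefore generate the outputs from four independent $N_k\times n$ standard Gaussian matrices $\Xi_k,\tilde\Xi_k$. A forward product at time $t$ returns the normalization of $(I-P_{t-1})\xi_{k,t}$, where $\xi_{k,t}$ is column $t$ of $\Xi_k$. A backward product uses $\tilde\Xi_k$ in the same way. Let $\mathcal G_t$ be generated by the seed and the first $t$ columns of these matrices.

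*Removing the orthogonalization.* Put $G_{st}=\langle e_s,\xi_{k,t}\rangle$ if $s<t$ and $e_s$ belongs to layer $k$, and $G_{st}=0$ otherwise. For fixed Euclidean unit vectors $b,b'\in\mathbb R^n$, the sum $b'^\top Gb$ has conditionally centered Gaussian increments of variance at most $b_t^2/N_k$. Its absolute value thus exceeds $\epsilon$ with probability at most $2e^{-N_k\epsilon^2/2}$. Nets of size $e^{O(n)}$ give $\|G\|=o(1)$.

The standard bounds on Gaussian singular values give $|\Xi_kb|=(1+o(1))\|b\|$ uniformly in $b$. Hence all the normalizing factors are $1+o(1)$. For $z=\sum b_se_s\in\mathcal Z_k$ we obtain, uniformly,
$$z=\Xi_kb+o(1),\qquad|z|=\|b\|,\qquad|P_tz|=\|b_{\le t}\|.$$
Likewise $O_l^\top y_l=\tilde\Xi_lb^{(l)}+o(1)$, where $b^{(l)}$ is the coefficient vector of $y_l$.

It now suffices to prove each claim for these Gaussian combinations, with fixed coefficients and fixed $t$, up to an error $\epsilon$ and with failure probability $e^{-c(\epsilon)N}$. A union bound over $t$ and over nets of size $e^{O(n)}=e^{o(N)}$, followed by uniform continuity in the coefficients, completes the argument. Each distance or norm used below is an $O(N^{-1/2})$-Lipschitz function of the relevant Gaussian entries. By Gaussian concentration, we only need its mean or mean square.

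*Claim 1.* The rows of $(\Xi_kb,\Xi_kb')$ are a bounded linear image of a standard two-dimensional Gaussian sample. The expected $W_2$ distance therefore tends to zero uniformly.

*Claim 2.* Conjugation by $\operatorname{diag}(O_1,O_2)$ makes $A$ and $Q$ deterministic. For a bounded deterministic matrix $C$ and the Gaussian combinations $\tilde y,\tilde y'$, polarization with the norms $|\tilde y\pm C\tilde y'|$ shows that $\langle\tilde y,C\tilde y'\rangle$ concentrates at
$$N^{-1}\sum_l(\operatorname{tr}C_{ll})\,b^{(l)}\cdot b'^{(l)} .$$
Insert the traces from Appendix A.

*Claim 3.* Let $\bar\varphi=\mathbb E[\varphi(\Xi_kb)\mid\mathcal G_t]$. Then $\mathbb E|\bar\varphi|^2=K_\varphi(\|b_{\le t}\|^2)$. Given $\mathcal G_t$, the projection $P_t$ is fixed and has rank at most $n$. The coordinates of $\varphi(\Xi_kb)-\bar\varphi$ are then independent and centered, with bounded variance. So $|P_t(\varphi(\Xi_kb)-\bar\varphi)|$ has conditional mean square $O(n/N)$. Apply concentration, conditionally for this last norm, and the triangle inequality.

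*Claim 4.* Split the Gaussian combination into the columns up to time $t$ and the later columns. In the conjugated coordinates, block $k$ of the image of the first part has mean square $\sum_la_{kl}\|b^{(l)}_{\le t}\|^2+o(1)$. The image of the second part, projected onto $O_k^\top\mathcal U_k(t)$, has conditional mean square $O(n/N)$. ∎

## Appendix C Derivation of Theorems 1 and 2

### C.1 The errors of the two iterations

Run (3) and (4) for boundedly many steps as a single query algorithm. Generate $\gamma_k(0)$ by an initial forward product with an independent $\mathcal N(0,\hat q_kI)$ vector. This gives the correct joint law with $O_k$, and it puts $\gamma_k(0)$ in $\mathcal Z_k$. Say that a vector is *near* a subspace if its distance from it is $o(1)$. Two rules follow from Lemma 1.

* If $x$ is near $\mathcal Y$ and $(Ax)_k$ is computed, then $(Ax)_k$ is near $\mathcal Z_k$. Indeed, it lies in $\mathcal U_k(n)$ and is asymptotically orthogonal to $\mathcal Y_k$ by claim 2.
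* Let $z$ be near $\mathcal Z_k$ with $|z|^2\to p$, and let $\mathbb E\varphi'(\sqrt p\,u)=0$. If $\varphi(z)$ is used in a backward product, it is near $\mathcal Y_k$. Indeed, claim 1 and Gaussian integration by parts make it asymptotically orthogonal to $\mathcal Z_k$.

By (2), $f_k$ and its smoothed versions in (4) have zero mean derivative at variances $\hat q_k$ and $p_k$, respectively. Induction with these rules and claims 1 and 2 shows that all the fields are near $\mathcal Z$, with $|\gamma_k(s)|^2\to\hat q_k$ and $|\bar\gamma_k|^2\to p_k$.

After $j$ rounds of (4), we also have $\langle\bar\gamma_k,\gamma_k(s)\rangle\to p_k$ for all $s\ge j$. This is clear for $j=0$. If it holds at $j$, then $(\bar\gamma_l,\gamma_l(s))$ has the limiting law of $(Z,Z+Z')$, with $Z,Z'$ independent centered Gaussians of variances $p_l$ and $\hat q_l-p_l$. The vector $\bar x_l$ corresponds to $\mathbb E[f_l(Z+Z')\mid Z]$. Hence $\langle\bar x_l,f_l(\gamma_l(s))\rangle\to g_l(p_l)$, and claim 2 gives the assertion at $j+1$. The same conditional expectation shows that the squared errors of (4), measured against $\gamma(s)$ and $\tanh(h+\gamma(s))$, tend to $e^\gamma_k(w)$ and $e_k^m(w)$.

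Apply claim 4 just after the two initial forward products, when $P_t$ vanishes on $\mathcal Y$. It gives $\langle\gamma_k(0),\gamma_k(s)\rangle\to0$ for $s\ge1$. Claims 1 and 2 then give the covariance recursion of [1]:
$$\langle\gamma_k(t),\gamma_k(s)\rangle\to\Phi^t(0)_k\qquad(s>t). \tag{9}$$
If $\mu_\gamma<1$, then $\Phi^t(0)\to\hat q$ by (7). Therefore $\gamma(s_N)$ is a valid $\gamma^\star$ when $s_N\to\infty$ slowly enough. Also, for each $\delta>0$ and every sufficiently large fixed $s$, the vector $\gamma(s)$ is a $\delta$-solution with probability tending to one.

Letting $s\to\infty$ proves Theorem 1(b). By (8), every schedule of $t$ rounds has $p^w\le\Phi^t(0)$, with equality for parallel rounds. By (9),
$$|\varphi(\gamma_k(t))-\varphi(\gamma_k(s))|^2\to2\big[K_\varphi(\hat q_k)-K_\varphi(\Phi^t(0)_k)\big].$$
This proves Theorem 1(c).

Finally, $\gamma-Af(\gamma)=(A+I)[\gamma+(Q^{-1}-D^{-1})m]$. If $\limsup\|W\|<1$, the bracket, viewed as a function of $m\in(-1,1)^N$, is the gradient of a uniformly strongly convex function, because $\operatorname{artanh}'\ge1$ and $\psi_k>1$. This gradient diverges at the boundary. Thus (1) has a unique solution, and the distances of $m$ and $\gamma$ from it are $O(|\gamma-Af(\gamma)|)$. That solution is therefore a valid $\gamma^\star$.

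### C.2 Rigidity of TAP solutions

We return to an arbitrary query algorithm. Constants depend only on the model.

**Lemma 2.** *Fix a sufficiently small $\delta>0$. With probability tending to one, every $\delta$-solution $\gamma$ with $m=\tanh(h+\gamma)\in\mathcal U(n)$ admits $z\in\mathcal Z$ and $y\in\mathcal Y$ such that*
$$|z_k|^2=\hat q_k,\qquad|\gamma-z|+|f(\gamma)-y|\le C\sqrt\delta .$$

*Proof.* Put $x=f(\gamma)$ and $\hat r_k=g_k(\hat q_k)$. Decompose
$$D^{-1}m=\gamma+x=z+y,\qquad z\in\mathcal Z,\quad y\in\mathcal Y .$$
We absorb $o(1)$ terms into $O(\delta)$. The empirical law of $\gamma_k$ and (2) give $\langle\gamma_k,x_k\rangle=O(\delta)$. Consequently
$$|z_k|^2+|y_k|^2=\hat q_k+\hat r_k+O(\delta),\qquad\langle m_k,x_k\rangle=\chi_k\hat r_k+O(\delta). \tag{10}$$

By claim 1, $z_k$ has an approximately Gaussian empirical law. An inner product is largest when both vectors are sorted in the same order, and $W_2$ is the $L^2$ distance between quantile functions. Since $\tanh$ is increasing,
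$$\chi_k|z_k|^2=\langle m_k,z_k\rangle\le|z_k|\,\mathbb E[u\tanh(h_k+\sqrt{\hat q_k}u)]+O(\delta)=\chi_k\sqrt{\hat q_k}\,|z_k|+O(\delta).$$
Hence $|z_k|^2\le\hat q_k+O(\delta)$. By (10), $|y_k|^2\ge\hat r_k-O(\delta)$.

The TAP equation gives $|Qx-m|=O(\delta)$. We also have $\langle y_k,m_k\rangle=\chi_k|y_k|^2$. Claim 2 and (10) now yield
$$\begin{aligned}\langle y-x,Q(y-x)\rangle&=\langle y,Qy\rangle-2\langle y,m\rangle+\langle x,m\rangle+O(\delta)\\&=\sum_k\nu_k\chi_k(\hat r_k-|y_k|^2)+O(\delta)\le C\delta .\end{aligned}$$
Since $Q$ is uniformly positive definite, $|\gamma-z|=|y-x|=O(\sqrt\delta)$. Rescaling $z_k$ to have norm $\sqrt{\hat q_k}$ changes it by $O(\sqrt\delta)$. ∎

For these vectors, $|y-f(z)|$ and $|z-Ay|$ are $O(\sqrt\delta)$. Define
$$p_k(t)=|P_tz_k|^2,\qquad r_k(t)=|P_ty_k|^2 .$$
Claims 3 and 4 give, for all $t$ simultaneously,
$$r_k(t)\le g_k(p_k(t))+C\sqrt\delta,\qquad p_k(t)\le\sum_la_{kl}r_l(t)+C\sqrt\delta .$$
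Because $z\in\mathcal Z$ and $y\in\mathcal Y$, the number $p_k(t)$ changes only at forward products in layer $k$, and $r(t)$ changes only at backward products. In a round of type $S$ running from time $t$ to $t'$, we thus have $r(t')=r(t)$. It follows that
$$p_k(t')\le\Phi_k(p(t))+C\sqrt\delta\quad(k\in S),\qquad p_k(t')=p_k(t)\quad(k\notin S). \tag{11}$$

### C.3 The lower bounds

*Proof of Theorem 1(a).* Extend the given algorithm in three stages:

1. Submit its outputs to backward products, finishing at time $t_0$.
2. Run (3) for $s$ steps, with $s$ large enough to give a $\delta$-solution.
3. Submit $\tanh(h+\gamma(s))$ to backward products.

Apply Lemma 2 to $\gamma(s)$. The original algorithm has boundedly many rounds and $\Phi$ is monotone and Lipschitz, so (11) gives $p(t_0)\le p^w+C'\sqrt\delta$. Here $C'$ also depends on the bound on the number of rounds.

Let $\varphi$ be the identity or $\tanh(h_k+\cdot)$. The corresponding output $\hat\varphi$ lies in $\mathcal U_k(t_0)$. By claims 1 and 3,
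$$|\hat\varphi-\varphi(z_k)|^2\ge|\varphi(z_k)|^2-|P_{t_0}\varphi(z_k)|^2\ge K_\varphi(\hat q_k)-K_\varphi(p_k^w)-C''\sqrt\delta .$$
Moreover, $|\varphi(z_k)-\varphi(\gamma_k^\star)|\le C\sqrt\delta+|\gamma_k(s)-\gamma_k^\star|$. Use the triangle inequality, and let $N\to\infty$, $s\to\infty$ and $\delta\to0$, in that order. ∎

*Proof of Theorem 2.* For small $\eta>0$, the point $p^\circ=\hat q-\eta\omega$ is positive and satisfies
$$\Phi(p^\circ)=\hat q-\eta\mu_\gamma\omega+o(\eta)<p^\circ .$$
Choose $\delta$ so small that $\Phi_k(p^\circ)+C\sqrt\delta\le p_k^\circ$ for both $k$, with $C$ from (11). Extend the algorithm by backward products with $\tanh(h+\hat\gamma)$.

Suppose that $\hat\gamma$ is a $\delta$-solution and that the conclusions of Lemmas 1 and 2 hold. By (11), the bound $p\le p^\circ$ is preserved through any number of rounds. This contradicts $p_k(n)=|z_k|^2=\hat q_k$. ∎

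## Appendix D Derivation of Theorem 3

### D.1 Reduction to matrix products

By (8), replacing a round of type $\{1,2\}$ by the word $12$ preserves the cost and cannot increase the error. We may therefore restrict attention to words.

The error $e(w)$ is comparable to $\|\hat q-p^w\|$. Given $\epsilon>0$, choose $\eta>0$ such that $\eta\omega\le\hat q$ and
$$\hat q-\Phi(\hat q-\Delta)\ge(1-\epsilon)B\Delta\qquad\text{for }0\le\Delta\le\eta\omega .$$
Note that $\mu_\gamma\omega\le M_k\omega\le\omega$. Monotonicity and (7) then give, by induction on the length $j$ of $w$,
$$\eta(1-\epsilon)^jM_w\omega\le\hat q-p^w\le M_w\hat q .$$
Consequently, with positive constants $C_\epsilon$ and $C$,
$$C_\epsilon^{-1}(1-\epsilon)^j\rho(M_w)\le e(w)\le C\|M_w\|. \tag{12}$$
Since $j\le c(w)/\min_k c_k$, the lower bound gives $\liminf E(T)^{1/T}\ge\mu_*$. Repeating a fixed word and applying the upper bound gives the reverse inequality for the upper limit. The same argument with $B^j$ in place of $M_w$ gives the rate $\mu_\gamma$ for parallel rounds.

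The inequality $M_k\omega\ge\mu_\gamma\omega$ implies $\rho(M_w)\ge\mu_\gamma^j$, which gives the lower bound on $\mu_*$.

The upper bound is the Stein–Rosenberg comparison [21]. We have $M_2M_1\omega\le\mu_\gamma\omega$, strictly in the second coordinate. Since $(M_2M_1)_{12}>0$, it follows that $(M_2M_1)^2\omega<\mu_\gamma^2\omega$. Thus $\mu_*\le\rho(M_2M_1)<\mu_\gamma$, which proves (a).

### D.2 Balanced words minimize the spectral radius

From now on $B>0$, and $u,v$ denote words. A diagonal conjugation lets us assume that $B$ is symmetric. We use three standard facts [19, Chapter 2; 20].

* A *Christoffel word* is the first period of a mechanical schedule of rational frequency. Call a word *balanced* if its cyclic factors of equal length differ by at most one in their number of 2s. The balanced words are exactly the rotations of powers of Christoffel words.
* An unbalanced word has cyclic factors $1\pi1$ and $2\pi2$ for some palindrome $\pi$.
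* Starting from $(1,2)$, the moves $(u,v)\to(u,uv)$ and $(u,v)\to(uv,v)$ generate *Christoffel pairs*. Their members are Christoffel words, and their frequencies run through all pairs of Farey neighbors. Every Christoffel word of length at least two is $uv$ for such a pair.

The next lemma uses a reversal argument of the kind used in [15].

**Lemma 3.** *Among words with given letter counts, $\rho(M_w)$ is minimized by the balanced words.*

*Proof.* Put $\Gamma=I-B$ and $R=\Gamma^{-1}$. Then $\det\Gamma>0$. Each $M_kR$ is symmetric, so the reversal $\tilde u$ of $u$ satisfies $M_{\tilde u}R=(M_uR)^\top$. Define
$$d(u)=(M_uR)_{12}-(M_uR)_{21},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then $M_u-M_{\tilde u}=d(u)J\Gamma$ and $\operatorname{tr}(J\Gamma M_v)=-d(v)\det\Gamma$. Hence
$$\operatorname{tr}M_{uv}-\operatorname{tr}M_{\tilde uv}=-d(u)d(v)\det\Gamma. \tag{13}$$
We also have $d(\tilde u)=-d(u)$, and $d(\pi u\pi)=d(u)\det M_\pi$ for a palindrome $\pi$.

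We claim that $d(2x1)<0$ for every word $x$. Set $Y=M_xR$ and $Z=BYB$. Since $M_{2x1}R=M_1YM_2^\top$, we have $d(2x1)=Z_{12}-Y_{21}$. Moreover,
$$Y-Z=\Gamma Y+BY\Gamma=M_{\tilde x}^\top+BM_x>0,\qquad Z_{12}-Z_{21}=(Y_{12}-Y_{21})\det B .$$
If $Y_{12}\le Y_{21}$, then $Z_{12}<Y_{12}\le Y_{21}$. Otherwise (6) gives $Z_{12}<Z_{21}<Y_{21}$. This proves the claim.

Now let $w$ be unbalanced. Its factors $1\pi1$ and $2\pi2$ cannot overlap. Indeed, both are palindromes, so an overlap would give them nonempty prefixes of the same length with the same letter counts, which is impossible. Thus a rotation of $w$ equals $uv$, with $u=1x2$ and $v=\pi\,2y1\,\pi$ for some words $x,y$.

Here $d(u)>0>d(v)$, so reversing $u$ lowers the trace, by (13). The determinant is unchanged and both eigenvalues are positive, so the spectral radius also decreases. Every minimizer is therefore balanced. Balanced words with the same letter counts are rotations of one another and have the same spectral radius. ∎

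### D.3 The optimal frequency

Let $\ell(n_1,n_2)$ be the least value of $\ln\rho(M_w)$ among words with letter counts $(n_1,n_2)$. By Lemma 3, $\ell$ is homogeneous. It is also subadditive: for minimizers $u,v$, apply homogeneity to $\rho(M_v^jM_u^j)\le\|M_v^j\|\|M_u^j\|$ and let $j\to\infty$.

Hence $L(\theta)=\ell(1-\theta,\theta)$ is convex on the rationals in $[0,1]$. The diagonal entries of $M_w$ and the bound $M_w\omega\le\omega$ give
$$\max\{(1-\theta)\ln b_{11},\ \theta\ln b_{22}\}\le L(\theta)\le0. \tag{14}$$
So $L$ extends to a continuous convex function on $[0,1]$ that vanishes at both ends.

*Strict convexity.* A direct calculation gives $\det(M_1M_2-M_2M_1)=b_{12}b_{21}\det\Gamma>0$. The two moves multiply this determinant by positive factors. Thus every Christoffel pair has matrices $U=M_u$, $V=M_v$ with $\det(UV-VU)>0$.

Each of $U,V$ has distinct positive eigenvalues. In an eigenbasis of $U$, the determinant inequality says $V_{12}V_{21}>0$, so rescaling the basis makes $V$ symmetric and nondiagonal; compare [17, Section 5]. The top eigenvectors of $U$ and $V$ differ, and therefore
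$$\rho(VU)\le\|VU\|<\rho(U)\rho(V).$$
Every interval contains the frequencies of a Christoffel pair, so $L$ is affine on no interval.

Writing $c(\theta)=(1-\theta)c_1+\theta c_2$, we have
$$\ln\mu_*=\min_{0\le\theta\le1}\frac{L(\theta)}{c(\theta)}. \tag{15}$$
The nonnegative function $L-c\ln\mu_*$ is strictly convex and positive at both ends. It therefore has a unique zero $\theta_*\in(0,1)$.

If the prefix frequencies of an infinite word have a limit point $\theta\ne\theta_*$, then (12) bounds its rate below by $e^{L(\theta)/c(\theta)}>\mu_*$. This applies in particular to every eventually periodic word when $\theta_*$ is irrational.

*Attainment.* The cone $\{x\ge0:Bx\le x\}$ contains $\omega$ and is preserved by $M_1,M_2$. Its vectors have comparable coordinates and satisfy $b_{kk}x\le M_kx\le x$. Two uniform bounds follow: $\|M_w\|\le C\rho(M_w)$, and changing one letter changes $\|M_w\|$ by at most a constant factor.

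For rational $\theta_*$, Lemma 3 and (12) already give attainment. Otherwise take a reduced fraction with $|\theta_*-r/j|<j^{-2}$. A block of $j$ letters of the mechanical schedule is determined by $\lfloor x+i\theta_*\rfloor$, $0\le i\le j$, for some $x$. These integers differ from $\lfloor x+ir/j\rfloor$ for at most one $i$, because the points $x+ir/j$, $1\le i\le j$, are spaced $1/j$ apart modulo one.

The block thus differs in at most two letters from a balanced word of frequency $r/j$. Its matrix has norm at most $Ce^{jL(r/j)}$. Multiplying the blocks and letting $j\to\infty$ shows that the growth exponent per letter is at most $L(\theta_*)$. Together with (12), this proves (b).

### D.4 Dependence on the parameters

Monotonicity of the spectral radius gives $|L_B-L_{B'}|\le\max_{k,l}|\ln(b_{kl}/b'_{kl})|$. The unique minimizer in (15) is therefore continuous in $B$ and the prices.

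Any supporting line of $L$ at $\theta\in(0,1)$ is negative at both endpoints. It is thus a negative multiple of $c(\cdot)$ for some prices, and $\theta$ is optimal for those prices. Distinct supporting lines at $\theta$ give distinct prices. It remains to show that $L$ has a corner at every rational in $(0,1)$.

Write the corresponding Christoffel word as $w=uv$, and diagonalize $X=VU=\operatorname{diag}(\rho,\rho')$ with $\rho>\rho'$. Since $(u,w)$ is a Christoffel pair, $U_{12}U_{21}>0$ in this basis. From $V=XU^{-1}$ we get
$$U_{11}V_{11}=\rho\,(1+U_{12}U_{21}/\det U)>\rho .$$
The words $uw^j$ and $w^jv$ are Christoffel words. Letting $j\to\infty$ shows that the directional derivatives of $\ell$ at the letter counts of $w$, along the counts of $u$ and $v$, are $\ln|U_{11}|$ and $\ln|V_{11}|$. If $\ell$ were differentiable there, homogeneity would make their sum equal to $\ln\rho$. This contradiction proves (c). ∎

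## Appendix E Derivation of Theorem 4

For the Gaussian ensemble, put $\chi=\chi_1\chi_2$ and $\eta_k=\mathbb E\tanh'(h_k+\sqrt{\hat q_k}u)^2$. Then $g_k'(\hat q_k)=\eta_k/\chi_k^2-1$. When $\alpha\beta^2\chi^2<1$, the Marchenko–Pastur law gives, as in [1],
$$\psi_1=1+\alpha\beta\chi,\quad\psi_2=1+\beta\chi,\quad(a_{kl})=(I-\Lambda)^{-1}\Lambda,\quad\Lambda=\begin{pmatrix}0&\alpha\beta\chi_2^2\\\beta\chi_1^2&0\end{pmatrix}.$$
Here $\lambda>\beta(1+\sqrt\alpha)^2$, as required. The last equation of (2) becomes
$$\hat q_1=\alpha\beta(1-\chi_2),\qquad\hat q_2=\beta(1-\chi_1), \tag{16}$$
and
$$I-B=(I-\Lambda)^{-1}\begin{pmatrix}1&-\alpha\beta\eta_2\\-\beta\eta_1&1\end{pmatrix}. \tag{17}$$

**(a)** We have $|d\chi_k/d\hat q_k|=\frac12|\mathbb E\tanh'''|\le1$. For $\beta<1$ and $\alpha\le1$, the system (16) is therefore a contraction, and its solution is continuous in $\alpha$. By (17), $B\mathbf 1<\mathbf 1$, so $\mu_\gamma<1$. Also $B>0$. Thus $\theta_*$ is continuous on $\alpha\in(0,1]$. At $\alpha=1$ it equals $1/2$, by symmetry and uniqueness.

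As $\alpha\to0$, we have $\hat q_1=O(\alpha)$ and $\hat q_2\to\beta\tanh^2h_1>0$. Hence $g_1'(\hat q_1)=O(\alpha)$, and
$$b_{11}=O(\alpha^2),\qquad b_{12}b_{21}=O(\alpha^2),\qquad b_{22}\asymp\alpha .$$
The word $122$ has cost tending to one, and its matrix has trace
$$b_{11}+b_{22}^2+b_{12}b_{21}(1+b_{22})=O(\alpha^2).$$
By (14) and (15),
$$\frac{\theta_*\ln b_{22}}{(1-\theta_*)c_1}\le\ln\mu_*\le(2-o(1))\ln\alpha .$$
So $\liminf_{\alpha\to0}\theta_*\ge2/3$, and the intermediate value theorem gives the claim.

**(b)** Fix $h_k\ne0$ and a small $s>0$, and let $\alpha\le1$. Prescribe that $\zeta$ takes the values $1$ and $1+2s$ with equal probability under $\mathrm P_2$. Then $\psi_1=1+\alpha s$ and $\psi_2=1+s$.

For $\hat q\in[0,1]^2$, define $\chi_k$ by (2) and $a_{kl}$ by (5). All $a_{kl}$ are $O(s)$, uniformly in $\alpha$ and $\hat q$. For small $s$, Brouwer's theorem therefore gives a solution of the last equation of (2), with $\mu_\gamma\le1/2$. Set $\lambda=\psi_1\psi_2/\chi$. The prescribed law of $\zeta$ is realized by
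$$\mathrm P_2=\tfrac12\big(\delta_0+\delta_{2s\lambda/(1+2s)}\big).$$

The numbers $g_k(\hat q_k)\ge(\mathbb Ef_k)^2$ are bounded away from zero. Hence $\hat q_1>0$, and $\hat q_2$ is bounded away from zero uniformly in $\alpha$. Since $a_{22}=s^2/(1+s)^2$, the same holds for $\mu_\gamma\ge b_{22}$.

On the other hand, $b_{11},b_{12}=O(\alpha)$. For fixed $j$, the word consisting of one 1 followed by $j$ letters 2 has cost tending to one, and its matrix has trace at most $2^{-j}+O(\alpha)$. As $j$ is arbitrary, $\mu_*\to0$.

**(c)** Take $\alpha=1$ and $h_1=h_2\neq0$. Parametrize the symmetric solutions of (16) by $\hat q_1>0$, with $\beta=\hat q_1/(1-\chi_1)$. The continuous function $\beta\eta_1$ tends to zero as $\hat q_1\to0$ and to infinity as $\hat q_1\to\infty$.

At a boundary point of the set $\{\beta\eta_1>1\}$, strict Jensen's inequality gives $\beta\chi_1^2<\beta\eta_1=1$. The standing assumption therefore holds nearby, and there
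$$\mu_\gamma=b_{11}+b_{12}=\frac{\beta\eta_1-\beta\chi_1^2}{1-\beta\chi_1^2},\qquad b_{11}=b_{22}<b_{12}.$$
At a sufficiently close point with $\beta\eta_1>1$, we obtain $1<\mu_\gamma<2$ and $b_{kk}<\mu_\gamma/2<1$. ∎

## References

[1] B. Çakmak and M. Opper, A dynamical mean-field theory for learning in restricted Boltzmann machines, *J. Stat. Mech.* (2020) 103303.

[2] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).

[3] S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inf. Theory* 65 (2019).

[4] K. Takeuchi, Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements, *IEEE Trans. Inf. Theory* 66 (2020).

[5] Z. Fan, Approximate message passing algorithms for rotationally invariant matrices, arXiv:2008.11892.

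[6] Z. Fan, Y. Li and S. Sen, TAP equations for orthogonally invariant spin glasses at high temperature, arXiv:2202.09325.

[7] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *COLT* (2020).

[8] A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

[9] R. Dudeja, S. Liu and J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081.

[10] H. Chen, S. Liu and J. Ma, Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models, arXiv:2512.19334.

[11] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* (2018).

[12] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

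[13] B. Çakmak, Y. M. Lu and M. Opper, Analysis of random sequential message passing algorithms for approximate inference, arXiv:2202.08198.

[14] T. Bousch and J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, *J. Amer. Math. Soc.* 15 (2002).

[15] K. G. Hare, I. D. Morris, N. Sidorov and J. Theys, An explicit counterexample to the Lagarias–Wang finiteness conjecture, *Adv. Math.* 226 (2011).

[16] I. D. Morris and N. Sidorov, On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices, arXiv:1107.3506.

[17] P. Laskawiec, Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices, arXiv:2406.16680.

[18] G. McShane and I. Rivin, A norm on homology of surfaces and counting simple geodesics, *Int. Math. Res. Not.* (1995).

[19] M. Lothaire, *Algebraic Combinatorics on Words*, Cambridge University Press (2002).

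[20] J. Berstel, A. Lauve, C. Reutenauer and F. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words*, AMS (2008).

[21] P. Stein and R. L. Rosenberg, On the solution of linear simultaneous equations by iteration, *J. London Math. Soc.* 23 (1948).
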